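# Newton-like methods at degenerate eigenvalues: short convergence proofs and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Szyld and Xue of single-vector Newton-like methods for a multiple eigenvalue of a holomorphic problem $T(\lambda)v=0$. Their principal theorem asserts that an accelerated inverse iteration converges quadratically to an eigenvalue with a single Jordan chain. It assumes a starting point in a small cone, an angle condition on the residuals, and the vanishing of certain derivatives. We show that the accelerated step moves along the tangent of an explicit curve through the eigenpair, which reduces the main estimate to Taylor's formula. As printed, the theorem is false, and we give a $3\times3$ counterexample. We prove it under either of two further conditions: that the iterates stay in the cone, which the original proof uses tacitly, or that one explicit constant of the problem is nonzero. We also give short proofs of the local convergence rates for semi-simple eigenvalues, assuming nondegeneracy of the Rayleigh functional wherever it is used.

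**Key words.** nonlinear eigenvalue problems, defective eigenvalues, inverse iteration, singular roots, quadratic convergence

**AMS subject classifications.** 65F15, 65H17, 15A18.

## 1. Introduction

This paper concerns the computation of an eigenpair of

$$T(\lambda)v=0,\qquad v\neq0, \tag{1.1}$$

where $T$ is an $n\times n$ holomorphic matrix function and $\lambda$ is an isolated multiple zero of $\det T$. Such an eigenvalue is *semi-simple* if the order of the zero equals $\dim\operatorname{null}T(\lambda)$, and *defective* otherwise. In both cases the Jacobian in Newton's method is singular at the solution. See [4] for background, and [5] for convergence factors at double eigenvalues.

Szyld and Xue [12] showed that the classical methods keep their usual orders at semi-simple eigenvalues. For a defective eigenvalue with one Jordan chain of length $m$, they proposed alternating an ordinary Newton step with a Newton step multiplied by $m$. Their main result, [12, Theorem 4.9], asserts quadratic convergence of this scheme. The proof combines the Jordan chain expansion of $T^{-1}$, the theory of singular roots of Decker, Keller and Kelley [2], a case analysis of Taylor coefficients, and four block estimates for the inverse Jacobian. The report was published in two parts [13]. All our statements about it refer to the text of [12].

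Our proof uses none of these tools. Through the intermediate iterate we draw the curve on which the residual keeps its direction. Cramer's rule gives this curve explicitly and shows that it passes through the eigenpair. The lengthened step follows its tangent, so the new error is a Taylor remainder.

The theorem cannot be proved exactly as printed, because it is false (Section 4.3). The argument in [12] needs each iteration to start in a certain cone, but only the first is assumed to do so. Under the printed hypotheses we prove the quadratic estimate for the first iteration. We prove it for all iterations, for every $m\ge2$, if either the iterates stay in the cone or a constant $\kappa$, defined in (4.9), is nonzero. The second condition can be checked without running the method.

Several ingredients have earlier sources. Multiplying a Newton step by the multiplicity is due to Schröder [9]. Curves of constant residual direction are the Newton trajectories of Branin [1], and for (1.1) they solve the bordered systems of the implicit determinant method of Spence and Poulton [11]. Tangent extrapolation to a singular root is used in homotopy endgames; see in particular [6, Lemma 6]. The difficulty of continuing after a lengthened step is known from Decker and Kelley [3] and Kelley and Suresh [7]. Our condition on $\kappa$ plays the role of the higher-derivative condition in [3]. Other two-step methods for singular roots, which use second derivatives, are studied in [8].

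Section 2 recalls the algorithms. Section 3 treats semi-simple eigenvalues. Section 4, which is independent of Section 3, contains the main proof and the counterexample. Section 5 concludes.

## 2. Preliminaries

We translate the eigenvalue to $\lambda=0$. Norms are Euclidean, and $[x;\mu]$ denotes a column vector. An iteration is stopped if an eigenvalue approximation equals $\lambda$ exactly.

### 2.1. Newton-like algorithms

Fix a normalization vector $u$, and for $z=[x;\mu]$ put

$$F(z)=[T(\mu)x;\ u^*x-1].$$

If $T(\mu)$ is nonsingular, let $p=T(\mu)^{-1}T'(\mu)x$. Then $\det F'(z)=-(u^*p)\det T(\mu)$. When $u^*p\ne0$, the Newton step for $F$ is the *inverse iteration* step

$$N(z)=\Big[\frac{p}{u^*p};\ \mu-\frac1{u^*p}\Big]. \tag{2.1}$$

*Rayleigh functional iteration* (RFI) uses the same vector update. It takes for $\mu$ the root nearest $\lambda$ of $y^*T(\mu)x=0$, where $y$ is an auxiliary unit vector. With this $\mu$ and $u^*x=1$, *single-vector Jacobi–Davidson* (JD) adds to $x$ the solution $\Delta x\perp u$ of

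$$\Big(I-\frac{T'(\mu)xy^*}{y^*T'(\mu)x}\Big)T(\mu)\Delta x=-T(\mu)x .$$

This equation says that $T(\mu)(x+\Delta x)$ is a multiple of $T'(\mu)x$. Hence $x+\Delta x=p/u^*p$, and JD coincides with RFI.

The *accelerated inverse iteration* of [12] is

$$\hat z_k=[w_k;\nu_k]=N(z_k),\qquad z_{k+1}=[x_{k+1};\mu_{k+1}]=\hat z_k+m\big(N(\hat z_k)-\hat z_k\big). \tag{2.2}$$

We call $\hat z_k$ the half-step iterate and $z_{k+1}$ the full-step iterate. Note that $u^*w_k=1$.

### 2.2. Eigenvalues with one Jordan chain

The eigenvalue $0$ has a single Jordan chain of length $m\ge2$ when $T(0)$ has rank $n-1$ and $\det T$ has a zero of order $m$ at $0$. Let $v$ and $\psi$ be right and left eigenvectors with $u^*v=1$ and $\|\psi\|=1$. The rank condition gives

$$\operatorname{adj}T(0)=\alpha v\psi^*,\qquad\alpha\ne0. \tag{2.3}$$

The second vector of the chain is determined uniquely by

$$T(0)\varphi+T'(0)v=0,\qquad u^*\varphi=0. \tag{2.4}$$

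Put $z_*=[v;0]$ and $\eta=[\varphi;1]$. The null space of $F'(z_*)$ is spanned by $\eta$, and its range is the orthogonal complement of $[\psi;0]$. The cone used in [12] is

$$W(\delta,\theta)=\{z=[x;\mu]:\ 0<\|z-z_*\|\le\delta,\ \ \|z-z_*-\mu\eta\|\le\theta\|\mu\eta\|\}.$$

## 3. Convergence for semi-simple eigenvalues

Let $0$ be semi-simple, and let $P$ be the orthogonal projector onto its eigenspace. Write $s=\|(I-P)x\|$ and $\epsilon=|\mu|+s$. One estimate covers all three classical methods.

**Lemma 3.1.** *For $x$ in a bounded set and small $\mu\ne0$,*

$$\mu p=x+O(\epsilon),\qquad (I-P)\mu p=O(|\mu|\epsilon).$$

*Proof.* The matrix $S(\mu)=T(\mu)(\mu^{-1}P+I-P)$ is holomorphic because $T(0)P=0$. Its determinant $\mu^{-\operatorname{rank}P}\det T(\mu)$ is nonzero at $0$ by semi-simplicity. Since $T^{-1}=(\mu^{-1}P+I-P)S^{-1}$, both $\mu T^{-1}$ and $(I-P)T^{-1}$ are bounded. Taylor's formula gives $\mu T'(\mu)x=T(\mu)Px+O(|\mu|\epsilon)$. Multiplying by $T(\mu)^{-1}$ proves both claims. ∎

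If $u^*x=1$ and $\epsilon$ is small, then $\mu u^*p=1+O(\epsilon)$. So (2.1) is defined, and the new values satisfy

$$x_+=x+O(\epsilon),\qquad s_+=O(|\mu|\epsilon),\qquad \mu_+=O(|\mu|\epsilon). \tag{3.1}$$

For inverse iteration this gives $\epsilon_+=O(\epsilon^2)$.

For RFI, assume $|y^*T'(0)x|\ge\gamma>0$. Let $\tilde s\le1$ be the distance from $y$ to the left eigenspace. Then

$$y^*T(\mu)x=y^*T(0)x+\mu\,y^*T'(0)x+O(\mu^2),\qquad |y^*T(0)x|\le\|T(0)\|s\tilde s .$$

For small $s$, Rouché's theorem gives exactly one root in a fixed small disc, and the expansion shows that it is $O(s\tilde s)$. Thus (3.1) gives $s_+=O(s^2)$.

In the *locally symmetric* case, either $T(0)^*=\pm T(0)$ and we take $y=x/\|x\|$, or $T(0)^T=\pm T(0)$ and we take $y=\bar x/\|x\|$. Then $\tilde s=O(s)$, and $s_+=O(s^3)$.

In every case $\epsilon$ decreases geometrically once it is small. The first estimate in (3.1) then keeps the vectors near $x_0$ and makes them converge, so these bounds apply at every step. We have recovered [12, Theorems 3.1 and 3.2] in the following form.

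**Theorem 3.2.** *Let $\lambda$ be semi-simple, and let $x_0$ range over a bounded set with $u^*x_0=1$. If $x_0$ is sufficiently close to the eigenspace and $\mu_0$ to $\lambda$, inverse iteration converges quadratically to $\lambda$ and its eigenspace. RFI and JD do so as well, provided $|y_k^*T'(\lambda)x_k|\ge\gamma>0$ for all $k$, with the required closeness depending on $\gamma$. Under this proviso they converge cubically in the locally symmetric case.*

**Remark.** The proviso is the usual nondegeneracy condition for Rayleigh functionals [10]. It is implicit in [12], where the bound on the root is quoted from [10].

## 4. Convergence for defective eigenvalues

From now on the setting is that of Section 2.2.

### 4.1. Assumptions

The hypotheses of [12, Theorem 4.9] involve four indices, defined at each half-step iterate. Let $e=\hat z_k-z_*$, let $G_j$ be the coefficient of $t^j$ in $F'(z_*+te)$, and let $\Pi[x;\xi]=\xi\eta$. Put

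$$C_j=[\psi;0]^*G_j(I-\Pi),\qquad D_j=[\psi;0]^*G_j\Pi .$$

Then $\bar c,\bar d,c,d$ are the least $j\ge1$ for which $C_j,\ D_j,\ C_je,\ D_je$, respectively, are nonzero. The theorem asserts that (2.2) is well defined and converges quadratically under these hypotheses:

- **(H1)** $z_0\in W(\delta,\theta)$ with $\delta,\theta$ small, and $|\mu_0-\lambda|$ is proportional to $\angle(x_0,v)$.
- **(H2)** The angles between $F(\hat z_k)$ and the range of $F'(z_*)$ have a positive lower bound.
- **(H3)** At every half-step iterate, $\bar c\ge\bar d$ and $c\ge d=m-1$.

By the description of the range in Section 2.2, (H2) reads as follows.

**Assumption 4.1.** *For a fixed $\gamma\in(0,1]$, each half-step iterate that is reached satisfies*

$$|\psi^*T(\nu_k)w_k|\ge\gamma\|T(\nu_k)w_k\|. \tag{4.1}$$

To interpret (H3), observe that $D_je=\nu_kD_j\eta$. Thus $d=m-1$ forces $\nu_k\neq0$ and $\bar d=m-1$. Also $C_j[x;0]=\nu_k^j\psi^*T^{(j)}(0)x/j!$. Hence $\bar c\ge\bar d$ implies the following condition, which is all that we use of (H3). It holds automatically for $m=2$.

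**Assumption 4.2.** $\psi^*T(\mu)=O(\mu^{m-1})$ *as $\mu\to0$.*

### 4.2. Accelerated inverse iteration

The proof has three steps. Step 1 bounds the full-step error by $O(|\nu_k|^2)$. Step 2 bounds $\nu_k$ in terms of $\mu_k$. Step 3 shows that this bound can be repeated. All implied constants depend only on $T$, $u$ and $\gamma$.

**Step 1.** For a unit vector $b$ with $|\psi^*b|\ge\gamma$, define

$$V(t)=\frac{\operatorname{adj}T(t)\,b}{u^*\operatorname{adj}T(t)\,b},\qquad g(t)=\frac{\det T(t)}{u^*\operatorname{adj}T(t)\,b},\qquad Z(t)=[V(t);t].$$

By (2.3), the denominator has modulus at least $|\alpha|\gamma/2$ on a disc about $0$ that does not depend on $b$. On a possibly smaller disc, $V$, $g/t^m$ and $t^m/g$ are therefore holomorphic and bounded uniformly in $b$. Cauchy's estimates make all Taylor remainders below uniform in $b$. We have

$$TV=gb,\qquad u^*V=1,\qquad Z(0)=z_*,\qquad \frac{g'(t)}{g(t)}=\frac mt+O(1). \tag{4.2}$$

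Differentiation gives $T'V+TV'=g'b$ and $u^*V'=0$. At $t=0$ these are the equations (2.4), so $Z'(0)=\eta$. For $t\ne0$ they give

$$T^{-1}T'V=\frac{g'}gV-V',\qquad u^*T^{-1}T'V=\frac{g'}g. \tag{4.3}$$

**Lemma 4.3.** *Let $\hat z=[w;\nu]$ satisfy $u^*w=1$ and (4.1), with $\nu\ne0$ sufficiently small. Then $z_+=\hat z+m(N(\hat z)-\hat z)$ is defined, and*

$$\|z_+-z_*\|\le K|\nu|^2 \tag{4.4}$$

*for a constant $K>0$.*

*Proof.* Choose $b=T(\nu)w/\|T(\nu)w\|$, which is allowed by (4.1). Both $w$ and $V(\nu)$ are multiples of $T(\nu)^{-1}b$ normalized by $u$, so $\hat z=Z(\nu)$. Substituting (4.3) into (2.1) gives

$$z_+=Z(\nu)-\tau Z'(\nu),\qquad \tau=\frac{mg(\nu)}{g'(\nu)}=\nu+O(\nu^2). \tag{4.5}$$

By Taylor's formula, $Z(\nu)-\nu Z'(\nu)=Z(0)+O(\nu^2)$. ∎

**Step 2.** Define $\sigma(z)=\mu^2u^*T(\mu)^{-1}T'(\mu)x$. The half step from $z$ has eigenvalue component $\nu=\mu-\mu^2/\sigma(z)$. Consequently, for any $\omega>0$ and small $\mu$,

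$$|\sigma(z)|\ge\omega|\mu|>0\quad\Longrightarrow\quad N(z)\text{ is defined and }|\nu|\le(1+\omega^{-1})|\mu|. \tag{4.6}$$

**Lemma 4.4.** *Under Assumption 4.2, $\sigma$ extends holomorphically to a neighborhood of $z_*$. For small $\delta,\theta$, every $z\in W(\delta,\theta)$ satisfies $|\sigma(z)|\ge|\mu|>0$.*

*Proof.* Let $L(\mu)=I+(\mu^{m-1}-1)\psi\psi^*$. By Assumption 4.2, $S=L^{-1}T$ is holomorphic. Its determinant $\mu^{1-m}\det T$ has a simple zero, so $S^{-1}=O(\mu^{-1})$. Therefore

$$T^{-1}T'=S^{-1}\Big(\frac{m-1}\mu\psi\psi^*S+S'\Big)=O(\mu^{-2}),$$

which proves the first claim. On any curve from Step 1, (4.2) and (4.3) give

$$f(t):=\sigma(Z(t))=t^2\frac{g'(t)}{g(t)}=mt+O(t^2). \tag{4.7}$$

Hence $\sigma(z_*)=0$ and $\sigma'(z_*)\eta=m$. For $z\in W(\delta,\theta)$ with $\theta\le1$, we have $\mu\neq0$ and

$$\sigma(z)=m\mu+O(\theta|\mu|+|\mu|^2). \tag{4.8}$$

Since $m\ge2$ and $|\mu|\le\delta$, the second claim follows. ∎

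**Step 3.** This step is needed only if the iterates may leave the cone. Put $\kappa=\frac12\sigma''(z_*)(\eta,\eta)$. Equivalently, $\kappa$ is the constant term in

$$u^*T(t)^{-1}T'(t)(v+t\varphi)=\frac mt+\kappa+O(t). \tag{4.9}$$

**Lemma 4.5.** *Under Assumption 4.2, the point $z_+$ of Lemma 4.3 satisfies $\sigma(z_+)=\kappa\nu^2+O(\nu^3)$.*

*Proof.* Write $f(t)=mt+\beta t^2+O(t^3)$. By (4.5) and (4.7),

$$\tau=m\nu^2/f(\nu)=\nu-\beta\nu^2/m+O(\nu^3),$$

and hence $f(\nu)-\tau f'(\nu)=O(\nu^3)$. Expanding $\sigma$ about $Z(\nu)$ and using $Z'(\nu)=\eta+O(\nu)$, we obtain

$$\sigma(z_+)=f(\nu)-\tau f'(\nu)+\tfrac12\tau^2\sigma''(z_*)(\eta,\eta)+O(\nu^3)=\kappa\nu^2+O(\nu^3).\qquad∎$$

We now combine the steps. Put $\omega=\min\{1,|\kappa|/(2K)\}$ if $\kappa\ne0$, and $\omega=1$ otherwise. Let $C=K(1+\omega^{-1})^2$. Take $\delta,\theta$ small enough for Lemma 4.4, for Lemmas 4.3 and 4.5 when $|\nu|\le(1+\omega^{-1})\delta$, and for $C\delta\le\frac12$.

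Suppose that $\|z_k-z_*\|\le\delta$ and $|\sigma(z_k)|\ge\omega|\mu_k|>0$. By Lemma 4.4 this holds whenever $z_k\in W(\delta,\theta)$. Then (4.6) and (4.4) show that, unless the method stops at $\nu_k=0$, the iterate $z_{k+1}$ is defined and

$$\|z_{k+1}-z_*\|\le C\|z_k-z_*\|^2\le\tfrac12\|z_k-z_*\|. \tag{4.10}$$

The supposition passes to $z_{k+1}$ if that point lies in the cone. If $\kappa\ne0$ and $\delta$ is small, it passes to $z_{k+1}$ in any case, unless the method stops there. Indeed, Lemma 4.5 and (4.4) give

$$|\sigma(z_{k+1})|\ge\tfrac12|\kappa||\nu_k|^2\ge\omega|\mu_{k+1}|.$$

Induction on $k$ proves the main result.

**Theorem 4.6.** *Let $\lambda$ have a single Jordan chain of length $m\ge2$, and let $z_0\in W(\delta,\theta)$ with $\delta,\theta$ sufficiently small in terms of $T$, $u$ and $\gamma$. Suppose that Assumptions 4.1 and 4.2 hold, as they do under (H2) and (H3). Then the first iteration of (2.2) is well defined and satisfies (4.10). Suppose in addition that*

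*(a) every full-step iterate that is reached lies in $W(\delta,\theta)$, or*

*(b) $\kappa\ne0$.*

*Then all iterations are well defined and satisfy (4.10). Thus the method converges quadratically to $[v;\lambda]$, unless it stops at the exact eigenvalue.*

**Remark.** Condition (a) is used tacitly in [12]. The proof of Lemma 4.7 there bounds the half-step error by a theorem of [2] whose starting point must lie in $W(\delta,\theta)$, and that lemma is then applied in every iteration.

Our proof does not need the proportionality in (H1) or the condition $c\ge d$. Moreover, Lemma 4.3 does not use Assumption 4.2. It gives local quadratic convergence, without (H3), (a) or (b), whenever the half steps exist and satisfy (4.1) and $|\nu_k|=O(\|z_k-z_*\|)$.

The hypotheses of Theorem 4.6 can be met for every $m$. Take

$$T(\mu)=\begin{bmatrix}\mu&-1\\0&\mu^{m-1}+\mu^m\end{bmatrix},\qquad u=[1;0],\qquad u^*x_0=1.$$

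Here $\psi=[0;1]$ and Assumption 4.2 holds. The first equation is affine on $u^*x=1$, so each half step solves it exactly, and (4.1) holds with $\gamma=1$. For $b=\psi$ we have $V(t)=v+t\varphi$ and $g(t)=t^m(1+t)$, so $\kappa=1$.

### 4.3. An example

We show that (H1)–(H3) alone do not imply quadratic convergence. Let

$$T(\mu)=\begin{bmatrix}\mu&-1&0\\0&\mu&0\\0&0&1+\mu\end{bmatrix},\qquad u=\begin{bmatrix}1\\0\\1\end{bmatrix}. \tag{4.11}$$

Then $\lambda=0$, $m=2$, $v=[1;0;0]$, $\varphi=\psi=[0;1;0]$ and $T'=I$. The left side of (4.9) equals $2/t$, so $\kappa=0$.

*The ordinary Newton sequence.* Put $\zeta(t,a)=[1-a;\ t+a;\ a;\ t]$. For $0<a\le t\le\frac12$, define

$$h=\frac{t^2}{2t+a/(1+t)},\qquad t'=t-h,\qquad a'=\frac{ha}{1+t}.$$

Let $x$ and $x'$ be the vector parts of $\zeta(t,a)$ and $\zeta(t',a')$. Multiplication shows that

$$T(t)x'=hx, \tag{4.12}$$

and therefore $N(\zeta(t,a))=\zeta(t',a')$. Since $t/3\le h\le t/2$,

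$$\frac t2\le t'\le\frac{2t}3,\qquad \frac{ta}5\le a'\le\frac{ta}2\le2t'^2. \tag{4.13}$$

In particular $0<a'\le t'\le\frac12$. Starting from a small $t_0>0$ and $a_0=t_0^2$, we obtain an infinite Newton sequence $\zeta_k=\zeta(t_k,a_k)\to z_*$. By (4.13),

$$a_k\ge a_0(t_0/5)^k2^{-k(k-1)/2}. \tag{4.14}$$

*The accelerated sequence.* Start (2.2) at $z_0=\zeta_0$. We claim that

$$\hat z_k=\zeta_{k+1}\quad(k\ge0),\qquad z_k=2\zeta_{k+1}-\zeta_k\quad(k\ge1).$$

The first formula holds for $k=0$, and by (2.2) the first formula for $k-1$ implies the second for $k$. Assume the second, and use the notation above with $(t,a)=(t_k,a_k)$. Then $x_k=2x'-x$ and $\mu_k=t-2h\in[a/5,a/2]$, so $T(\mu_k)$ is nonsingular. By (4.12),

$$T(\mu_k)x'=hx-2hx'=-hx_k .$$

Thus $p=-x'/h$ in (2.1), and $\hat z_k=[x';\mu_k+h]=\zeta_{k+1}$. This proves the claim. Each half step undoes the preceding extrapolation.

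*The hypotheses.* Condition (H1) holds for any given $\delta,\theta$ once $t_0$ is small. At a half-step iterate $\zeta(t,a)$ we have $a\le2t^2$, and the residual is

$$[-(1+t)a;\ t(t+a);\ (1+t)a].$$

Hence (4.1), and with it (H2), holds with $\gamma=1/5$. Also $C_1e=ta$ and $D_1e=t(2t+a)$ are nonzero. So $c=\bar c=d=\bar d=1$, which gives (H3).

*The rate.* For $k\ge1$ we have $z_k=\zeta(\mu_k,\,2a_{k+1}-a_k)$, where

$$a_k/5\le\mu_k\le a_k/2,\qquad a_k/2\le|2a_{k+1}-a_k|\le a_k .$$

The eigenvalue error and the eigenvector error are therefore both comparable to $a_k$. In particular, the proportionality in (H1) holds at every step. By (4.14), both errors are at least $\exp(-Mk^2)$ for some $M>0$. Convergence of any order $q>1$ would instead make them eventually smaller than $\exp(-M'q^k)$ for some $M'>0$. We have proved the following.

**Proposition 4.7.** *For (4.11), every cone $W(\delta,\theta)$ contains starting points for which (2.2) is well defined, does not terminate, and satisfies (H1)–(H3), but does not converge with any order greater than one.*

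## 5. Conclusion

Under the angle condition, the accelerated step is a tangent step along a curve given by Cramer's rule, and its error is $O(|\nu_k-\lambda|^2)$. For an eigenvalue with one Jordan chain, the hypotheses of Szyld and Xue then give quadratic convergence if the iterates stay in the starting cone or if $\kappa\ne0$. Without some additional condition the conclusion fails, even for a linear problem. The semi-simple rates follow from one expansion of the inverse iteration step. We have not treated defective eigenvalues with several Jordan chains, or the accelerated JD method, for which [12] gives heuristic and numerical evidence.
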